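\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,mdframed}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WTA}{\mathrm{WTA}}
\newcommand{\MP}{\mathbf{MP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{l_{(1)}}

\begin{document}
\title{Tight Revenue Bounds for Timed Commitment Outsourcing with Arbitrary Non-negative Solver Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Revenue Bounds for Timed Commitment Outsourcing}
\institute{}
\maketitle

\begin{abstract}
Timed commitments let a blockchain auction finish without help from its bidders, provided that someone is paid to open them. Li, Tang, Chen, Deng and Xiao give a fixed share of the proceeds to the fastest solver. For a linear cost-speed function and $n$ i.i.d.\ solvers with an $n$-maximum-payment-regular prior, they show that this maximizes revenue per unit time among rank-based, payment-proportional rules. How much more can the auctioneer earn outside that class?

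We determine the worst case exactly. Take the same priors and any increasing linear cost-speed function with non-negative intercept. Over all solver payment rules with bounded non-negative payments and all their equilibria, symmetric or not, the supremum of the improvement factor is
\[
\rho=\frac{2\lambda_0(\lambda_0+2)}{\lambda_0^2+1}=3.0659\ldots,
\qquad\text{where } (3-\lambda_0)e^{\lambda_0}=\lambda_0+2,\ \lambda_0>0 .
\]
It is exactly $3$ if the highest solver ability is Myerson-regular. An explicit asymmetric competition approaches both values in every equilibrium and never runs a deficit. Finally, if speed grows as the $\alpha$-th power of cost for a fixed $0<\alpha<1$, no constant bound exists: for abilities in $[1,\bar l]$, the worst-case factor is $\Theta((\log\bar l)^{1-\alpha})$.
\end{abstract}

\section{Introduction}

A sealed-bid auction on a public ledger must hide the bids while they are collected and must recover all of them afterwards. Timed commitments~\cite{rsw,bn} do both, because anyone can open them by a long sequential computation. They are the basis of auction protocols such as Riggs~\cite{riggs} and Cicada~\cite{cicada}.

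Li, Tang, Chen, Deng and Xiao~\cite{source} attach a market to this computation. Solvers with private costs decide how fast to run, without seeing the bids that will fund their reward. The auctioneer maximizes \emph{revenue per unit time}: the money she keeps, multiplied by the speed of the fastest solver. Their mechanism awards a fixed share of the proceeds to the first solver who meets a due time. For regular priors and a linear cost-speed function, they prove it optimal among rules that divide a speed-independent total according to rank. They ask whether rules that are not payment-proportional earn more, and whether it helps to require only Bayesian incentive compatibility for bidders. We study the quantitative form of these questions:

\emph{By what factor can a change of payment rule improve on this mechanism?}

The answer is not a consequence of contest theory with a fixed or additively priced reward~\cite{chs,cks}. The objective is a product, so a unit of reward is cheap for the auctioneer when the opening is slow and expensive when it is fast. She can therefore gain by varying the share with the finishing time. She can also gain by treating identical solvers differently, since slow work need not be duplicated. An upper bound must control both effects at once, in asymmetric equilibria that have no closed form.

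Working in the model of~\cite{source}, we make the following contributions.
\begin{itemize}
\item[1.] For $n$-maximum-payment-regular priors and linear speed with non-negative intercept, we prove that no equilibrium of any rule with bounded non-negative payments improves on~\cite{source} by more than $\rho=3.0659\ldots$ (Theorem~\ref{thm:upper}). The rule may use the bids, the identities and all finishing times. It may pay losers and run a deficit. The bound also covers deterministic truthful mechanisms that hire one solver in advance.

\item[2.] We show that $\rho$ is best possible (Theorem~\ref{thm:lower}). The example reserves a slow deadline for one solver and offers a ladder of fast deadlines to the others. It approaches $\rho$ in every equilibrium, on heavy-tailed priors with many solvers. For the subclass, also mentioned in~\cite{source}, in which the highest ability is Myerson-regular, the exact factor is $3$.

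\item[3.] We show that a constant factor is impossible under diminishing returns. If cost $c$ buys speed $c^\alpha$ for a fixed $0<\alpha<1$, the winner-takes-all competition with its best share and due time loses a factor $\Theta((\log\bar l)^{1-\alpha})$ in the worst case, where abilities lie in $[1,\bar l]$ (Theorem~\ref{thm:concave}).
\end{itemize}
The upper bounds allow any bidder-side auction whose expected proceeds are at most those of the benchmark. For i.i.d.\ Myerson-regular bidder values and an optimal reserve price, this includes every Bayesian incentive compatible and individually rational auction. Earlier work is discussed in Appendix~\ref{app:related}.

\section{Model}

\subsection{Timed Commitment Auctions with General Solver Payments}

The participants are those of~\cite{source}. The only cryptographic property we use is that the solvers act without information about the bids.

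\smallskip
\noindent\textbf{Bidder.} The bidders submit bids $\vec b$ to a single-item auction and pay $P(\vec b)$ in total. The benchmark uses a second-price auction with a reserve, whose expected proceeds we denote by $\bar P>0$. A competing mechanism may use any auction and bidding equilibrium with $\E[P]\le\bar P$. By Myerson's theorem~\cite{myerson}, this holds for every individually rational equilibrium when values are i.i.d.\ and regular and the benchmark uses the monopoly reserve.

\smallskip
\noindent\textbf{Solver.} There are $n\ge2$ solvers. Their discount abilities $l_j$ are i.i.d.\ from $F$ on $[1,\bar l]$ and independent of the bids. The distribution $F$ has a density $f$ that is positive and continuous on $(1,\bar l)$. The solvers simultaneously choose costs $c_j\ge0$. Solver $j$ then runs at speed $\kappa(c_j)$ and spends $\calT c_j/l_j$, where $\calT$ is the difficulty of the commitment. Its utility is its payment minus this expense. We write $\lmax=\max_j l_j$ and $S(z)=\Pr[\lmax\ge z]=1-F(z)^n$.

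\smallskip
\noindent\textbf{Auctioneer.} The auctioneer commits to a rule for paying the solvers.

\begin{definition}[Solver Payment Rule and Revenue]
A solver payment rule is a tuple of bounded measurable functions $p_j(\vec b,\vec c)\ge0$, $j\in[n]$. Its expected revenue is
\[
R=\E\Big[\Big(P(\vec b)-\sum_{j}p_j(\vec b,\vec c)\Big)\,\frac{\kappa(\max\vec c)}{\calT}\Big].
\]
\end{definition}

We measure money in units of $\bar P$ and $c_j$ in units of $\bar P/\calT$, and drop a common positive factor from all revenues. Thus $\bar P=\calT=1$. A linear cost-speed function becomes $\kappa(c)=c+\gamma$, and a power function becomes $\kappa(c)=c^\alpha$.

\subsection{Incentive Properties and Benchmark}

In a Bayes-Nash equilibrium (BNE), every type of every solver plays a best response, possibly mixed. Each type has non-negative expected utility, since it can choose $c_j=0$. Let $\OPT$ be the supremum of $R$ over all bidder-side auctions allowed above, all solver payment rules and all their BNE.

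We also consider \emph{hiring mechanisms}. Here the solvers report their abilities, and a deterministic function of the reports assigns a positive cost to at most one of them. Payments are bounded, non-negative functions of the reports and bids. For any reports of the others, truthful reporting must be optimal and give non-negative utility, in expectation over the bids.

The \emph{winner-takes-all competition} of~\cite{source} pays a share $V\in[0,1]$ of $P$ to the first solver who meets a due time. The due time determines a cutoff ability $r$. In equilibrium, ability $l$ chooses cost $Vc_r(l)$, where
\begin{equation}\label{eq:cr}
c_r(l)=\one\{l\ge r\}\Big(lF(l)^{n-1}-\int_r^lF(z)^{n-1}dz\Big).
\end{equation}
Let $\WTA$ be the supremum of its revenue over $V$ and $r$.

\begin{definition}[$n$-maximum-payment-regular~\cite{chs,source}]
Let $\psi_n(z)=zF(z)^{n-1}-\frac{1-F(z)^n}{nf(z)}$. The prior $F$ is $n$-maximum-payment-regular if, for some $r^*\in[1,\bar l)$, the function $\psi_n$ is non-positive below $r^*$, and non-negative and non-decreasing above $r^*$.
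\end{definition}

Integration by parts gives $\E[c_r(\lmax)]=\E[\psi_n(\lmax)\one\{\lmax\ge r\}]$~\cite[Lemma~4.2]{chs}. For a regular prior this is largest at $r=r^*$, where it equals $\MP:=\E[\psi_n(\lmax)^+]$. When $\kappa(c)=c$, the revenue is $V(1-V)\E[c_r(\lmax)]$. Taking $V=1/2$ therefore gives
\begin{equation}\label{eq:wta}
\WTA\ge\frac{\MP}{4}+\frac\gamma2\quad\text{for }\kappa(c)=c+\gamma,\ \gamma\ge0,
\qquad\text{with equality if }\gamma=0 .
\end{equation}

\section{Tiered Solving Competition}

Both of our lower bounds use the competition in Fig.~\ref{fig:tier}. A cost level $C$ stands for a deadline, namely the time at which a machine of speed $\kappa(C)$ finishes.

\begin{figure}[ht]
\begin{mdframed}
\textbf{Initialization:} Fix an integer $K\ge2$ and positive numbers $z_1,\dots,z_{K+1}$ with $z_{i+1}\ge8z_i$ and $S(z_1/K)\le K^{-3}$. The bidders face the benchmark auction.

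\underline{Phase 1: Deadline Setup}
\begin{enumerate}[label=(\arabic*)]
\item Solver $1$ is the \emph{fallback solver}. Its level is $C_0=(1-1/K)/2$.
\item The other solvers are offered the levels $C_i=z_i/K$ for $i\in[K]$.
\end{enumerate}
\underline{Phase 2: Solving}
\begin{enumerate}[label=(\arabic*)]
\item Every solver chooses a cost. The \emph{tier} of solver $j\ge2$ is the largest $i\in[K]$ with $c_j\ge C_i$, if there is one.
\end{enumerate}
\underline{Phase 3: Settlement}
\begin{enumerate}[label=(\arabic*)]
\item If some solver has a tier, the solvers in the highest occupied tier $i$ split $(i/K)P$ equally.
\item Otherwise, solver $1$ receives $P/2$ provided that $c_1\ge C_0$.
\end{enumerate}
\end{mdframed}
\caption{The tiered competition with a fallback solver.}\label{fig:tier}
\end{figure}

The total reward varies with the finishing time, so the rule is not payment-proportional in the sense of~\cite{source}. It never exceeds $P$, so the auctioneer is ex-post individually rational. Truthful bidding remains dominant for the bidders. In equilibrium, usually only the fallback solver works. The others enter only when they are exceptionally able, and then sort themselves into tiers.

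\begin{lemma}\label{lem:tier}
Let $\kappa$ be non-negative and increasing. The tiered competition has a BNE, and every BNE satisfies
\begin{align*}
R\ \ge\ &\tfrac12(1-K^{-3})\,\kappa(C_0)\\
&+\Big(1-\frac1n\Big)\sum_{i=1}^K\Big(1-\frac iK\Big)\kappa(C_i)
\Big[S\big((1+\tfrac1K)z_i\big)-S\big(\tfrac14z_{i+1}\big)\Big].
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{app:tier}.

\section{Limits of Revenue Improvement}

\subsection{Equilibrium Analysis}

We first bound the revenue of an arbitrary equilibrium in terms of the prior alone. For $\lambda>0$, put
\[
q(\lambda)=1-e^{-\lambda},\qquad \ell(\lambda)=F^{-1}(e^{-\lambda/n}).
\]
Thus $\ell$ is decreasing, and $\lmax\ge\ell(\lambda)$ with probability $q(\lambda)$.

\begin{definition}[Cover]
A cover of $\ell$ is a number $\theta\ge0$ and a finite non-negative measure $\nu$ on $(0,\infty)$ such that
\[
\ell(\lambda)\le\theta+\int\min\{1,\Lambda/\lambda\}\,d\nu(\Lambda)\qquad\text{for all }\lambda>0 .
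\]
Its cost is $\theta+2\int q(\Lambda)\,d\nu(\Lambda)$.
\end{definition}

\begin{lemma}\label{lem:cover}
Let $\kappa(c)=c$. The revenue of any BNE of any solver payment rule, and of any hiring mechanism, is at most one quarter of the cost of any cover of $\ell$.
\end{lemma}

A cover splits ability into a constant part and a mixture of equal-revenue tails. The constant part is charged at rate $\max_y y(1-y)=1/4$. The tails are charged at rate $\int_0^1(1-y)\,dy=1/2$, which reflects that different slices of the proceeds can be offered at different deadlines. The proof is in Appendix~\ref{app:cover} and uses neither symmetry nor regularity.

\subsection{The Exact Factor for Linear Speed}

Let $\lambda_0=2.6788\ldots$ be the unique positive root of $(3-\lambda)e^\lambda=\lambda+2$, and let
\[
\rho=\frac{2\lambda_0(\lambda_0+2)}{\lambda_0^2+1}=3.0659\ldots
\]
The next lemma is the source of this constant. We will apply it with $\Phi$ equal to the revenue curve $q\ell$ of the highest ability, held constant after its peak.

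\begin{lemma}\label{lem:analytic}
Let $\ell:(0,\infty)\to(0,\infty)$ be bounded, continuous and non-increasing. Let $\Phi:[0,\infty)\to[0,\infty)$ be bounded, concave and non-decreasing, with $\Phi(0)=0$ and $\Phi'(0+)<\infty$. Put $\theta=\Phi(\infty)$, and suppose that $\Phi\ge q\max\{\ell,\theta\}$. Then $\ell$ has a cover of cost at most $\rho\int_0^\infty\Phi(\lambda)e^{-\lambda}d\lambda$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $F$ be $n$-maximum-payment-regular, and let $\kappa(c)=c+\gamma$ with $\gamma\ge0$. Then
\[
\OPT\le\rho\cdot\WTA .
\]
If $F^n$ is Myerson-regular, then $\OPT\le3\cdot\WTA$. The same bounds hold for the revenue of every hiring mechanism.
\end{theorem}

The proofs are in Appendices~\ref{app:analytic} and~\ref{app:upper}. Neither constant can be lowered.

\begin{theorem}\label{thm:lower}
Let $\kappa(c)=c$ and $\varepsilon>0$. There are an integer $n$, an $n$-maximum-payment-regular prior $F$ and a tiered competition that has a BNE and earns at least $(\rho-\varepsilon)\WTA$ in every BNE. The same statement holds with $3$ in place of $\rho$ and with $F^n$ Myerson-regular.
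\end{theorem}

In the example for $\rho$, the highest ability satisfies $S(z)\approx a/z$ over many scales, where $a=1-(1+\lambda_0)e^{-\lambda_0}\approx0.747$. In the limit, the fallback solver contributes $1/4$ and the tiers contribute $a/2$. The rest of the prior is shaped to keep $\MP$ small, at about $0.814$. Appendix~\ref{app:lower} gives the details.

\begin{remark}
Non-negativity cannot simply be removed from the definition of a payment rule. Take a winner-takes-all equilibrium with $\kappa(c)=c$ and non-constant strategies, and add $t(\E[c_2]-\min\{c_2,\bar l\})$ to the payment of solver $1$. No incentive or interim utility changes. The revenue rises by $t\,\mathrm{Cov}(c_2,\max\vec c)$, which is unbounded in $t$.
\end{remark}

\subsection{Impossibility of a Constant Factor for Concave Speed}

For non-linear $\kappa$, Li et al.~\cite[Corollary~1]{source} keep the winner-takes-all format and optimize the share. Once speed is a strictly concave power of cost, this has no constant guarantee, even if the due time is optimized too.

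\begin{theorem}\label{thm:concave}
Let $\kappa(c)=c^\alpha$ with $0<\alpha<1$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge2$ and every prior on $[1,\bar l]$,
\[
\OPT\le48\lceil\log_2\bar l\,\rceil^{1-\alpha}\cdot\WTA .
\]
\item There are constants $d_\alpha,L_\alpha>0$ with the following property. For every $n\ge2$ and $\bar l\ge L_\alpha$, there are an $n$-maximum-payment-regular prior on $[1,\bar l]$ and a tiered competition that earns at least $d_\alpha(\log\bar l)^{1-\alpha}\cdot\WTA$ in every BNE.
\end{enumerate}
\end{theorem}

Informally, each of $K$ tiers uses a $1/K$ slice of the proceeds and contributes on the order of $K^{-\alpha}$. The range of abilities has room for $K=\Theta(\log\bar l)$ tiers. The proof is in Appendix~\ref{app:concave}.

\section{Conclusion and Future Directions}

We compared the solving competition of~\cite{source} with all equilibria of all rules that make bounded non-negative payments. For $n$-maximum-payment-regular priors and linear speed with non-negative intercept, its worst-case loss is exactly $\rho=3.0659\ldots$. For speed $c^\alpha$ with $0<\alpha<1$, the loss is $\Theta((\log\bar l)^{1-\alpha})$.

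Our examples for linear speed need many solvers and a very wide range of abilities. We have not determined the exact factor for a fixed $n$, for light-tailed priors or for irregular priors. It would also be useful to know how much of the gain survives when solvers collude.

\appendix
\section*{Appendix}
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:tier}}\label{app:tier}
\begin{proof}
Payments depend on a cost only through the levels it reaches. Hence best responses lie in $\{0,C_0\}$ for solver $1$ and in $\{0,C_1,\dots,C_K\}$ for the others. Also $C_1>1>C_0$, because $S(C_1)<1$.

Fix a profile of distributions on these finite sets. Distinct actions have distinct costs, so only finitely many abilities are indifferent between two actions. Since $F$ has no atoms, the distribution of each solver's best response is continuous in the profile. Brouwer's theorem gives a fixed point, and hence a BNE.

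Now fix any BNE. A solver $j\ge2$ with $l_j<C_1$ would spend more than $1$ in any tier, so it chooses $0$. Thus all tiers are empty with probability at least $1-K^{-3}$. By choosing $C_0$, solver $1$ obtains at least $(1-K^{-3})/2-C_0>0$, so it always does so.

For a solver $j\ge2$ of ability $l$, let $U_i$ be $K$ times its expected utility at $C_i$, and put $U_0=z_0=0$. Then $U_i=i\pi_i-z_i/l$ for some $\pi_i\in[1-K^{-3},1]$, and so
\[
\Big|U_i-U_{i-1}-\Big(1-\frac{z_i-z_{i-1}}{l}\Big)\Big|\le K^{-2}.
\]
If $l\ge(1+1/K)z_i$, the increments with index at most $i$ are at least $\frac1{K+1}-K^{-2}>0$. The solver then chooses at least $C_i$. If $l\le z_{i+1}/4$, the increments with index above $i$ are at most $1+K^{-2}-7/2<0$. The solver then chooses at most $C_i$.

On the event $\lmax<C_1$, the conditional expected revenue is $\kappa(C_0)/2$. On the event that $(1+1/K)z_i\le\lmax\le z_{i+1}/4$ and solver $1$ is not the ablest, it is $(1-i/K)\kappa(C_i)$. These events are disjoint. The identity of the ablest solver is uniform and independent of $\lmax$, and revenue is never negative. Summing proves the bound.\qed
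\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\begin{proof}
\textbf{Reduction to one solver.} Fix a BNE. If $c$ and $c'$ are best responses for abilities $l<l'$, adding the two optimality inequalities gives $(c'-c)(1/l-1/l')\ge0$. So best responses are monotone, and they are unique for all but countably many abilities. We may therefore assume that each strategy $c_j(l)$ is pure and non-decreasing.

Let $x_j(l)$ be the expected payment of solver $j$ given $l_j=l$. Let $W_j(l)$ be its conditional probability of being the fastest, with ties broken by index. Then $W_j$ is non-decreasing. The bids are independent of $\vec c$, and $\E[P]\le1$. Moreover $p_j\kappa(\max\vec c)\ge p_j\kappa(c_j)$, because $p_j\ge0$. Hence, for every non-negative increasing $\kappa$,
\begin{equation}\label{eq:split}
R\le\sum_j\E\big[\kappa(c_j(l_j))\,(W_j(l_j)-x_j(l_j))\big].
\end{equation}

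Fix $j$ and drop the index. For all $l,l'$ we have $lx(l)-c(l)\ge\max\{0,\ lx(l')-c(l')\}$. By Myerson's identity~\cite{myerson}, $x$ is non-decreasing and
\[
c(l)=lx(l)-\int_1^lx(z)\,dz-\big(x(1)-c(1)\big),\qquad 0\le c(1)\le x(1).
\]
For $0\le y<x(\bar l)$, let $\hat\tau(y)=\inf\{l:x(l)>y\}$. Then $\int_0^{x(l)}\hat\tau(y)\,dy=lx(l)-\int_1^lx$. Put $\tau(y)=c(1)/x(1)$ if $y<x(1)$, and $\tau(y)=\hat\tau(y)$ otherwise. We obtain
\begin{equation}\label{eq:layer}
c(l)=\int_0^{x(l)}\tau(y)\,dy,\qquad 0\le\tau(y)\le\hat\tau(y)\le l\quad\text{for }y<x(l).
\end{equation}

\smallskip\noindent\textbf{Two estimates for one solver.} Regard $c,x,W$ as non-increasing functions of the quantile $s=1-F(l)$. Let $\sigma(y)=1-F(\hat\tau(y))$. Up to an endpoint, $\{s:x(s)>y\}$ is the interval $[0,\sigma(y)]$. Define
\[
H(y)=\int_0^{\sigma(y)}(W-x)\,ds,\qquad Y=\{y:H(y)>0\}.
\]
By~\eqref{eq:layer} and Fubini's theorem,
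\begin{equation}\label{eq:H}
\int_0^1c\,(W-x)\,ds=\int\tau H\,dy\le\int_Y\hat\tau H\,dy .
\end{equation}
Let $\tilde x(s)\le x(s)$ be the Lebesgue measure of $Y\cap[0,x(s))$. Since $0\le W\le1$, the first estimate is
\begin{equation}\label{eq:first}
\int_YH\,dy=\int_0^1\tilde x(W-x)\,ds\le\int_0^1\tilde x(W-\tilde x)\,ds\le\frac14\int_0^1W\,ds .
\end{equation}
For the second, fix $t\in(0,1)$. We have $H(y)\le\int_0^{\sigma(y)}(W-y)^+ds$. This integrand is non-negative and non-increasing in $s$, so for $y\in Y$,
\[
\min\{1,t/\sigma(y)\}\,H(y)\le\int_0^t(W-y)^+ds .
\]
Integrating over $y$ gives
\begin{equation}\label{eq:second}
\int_Y\min\{1,t/\sigma(y)\}\,H(y)\,dy\le\frac12\int_0^tW^2ds\le\frac12\int_0^tW\,ds .
\end{equation}

\smallskip\noindent\textbf{Applying the cover.} Quantile $s$ corresponds to $\lambda(s)=-n\ln(1-s)$. Let $s_\Lambda=1-e^{-\Lambda/n}$. Since $\lambda(s)/s$ is increasing, $\min\{1,\Lambda/\lambda(s)\}\le\min\{1,s_\Lambda/s\}$. A cover $(\theta,\nu)$ therefore gives
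\[
\hat\tau(y)\le\theta+\int\min\{1,s_\Lambda/\sigma(y)\}\,d\nu(\Lambda)\qquad(y\in Y),
\]
where the case $\sigma(y)=1$ follows by continuity. Combining this with~\eqref{eq:split} and \eqref{eq:H}--\eqref{eq:second},
\[
R\le\frac\theta4\sum_j\int_0^1W_j\,ds+\frac12\int\Big(\sum_j\int_0^{s_\Lambda}W_j\,ds\Big)d\nu(\Lambda).
\]
The first sum is at most $1$. The second sum is the probability that the fastest solver has quantile at most $s_\Lambda$. This is at most $1-(1-s_\Lambda)^n=q(\Lambda)$, which proves the bound.

For a hiring mechanism, fix the reports of the solvers other than $j$. Let $x_j$ be the payment averaged over the bids, and put $W_j=\one\{c_j>0\}$. The same incentive inequalities hold, so~\eqref{eq:layer} holds and $W_j$ is monotone. Apply \eqref{eq:H}--\eqref{eq:second} and average over the other reports. Since at most one solver is hired, \eqref{eq:split} and the bounds on the two sums remain valid.\qed
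\end{proof}

\subsection{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}
\begin{proof}
\textbf{Constants.} The function $(3-\lambda)e^\lambda-\lambda-2$ equals $1$ at $0$, and first increases and then decreases to $-\infty$. So $\lambda_0$ is well defined, and evaluation gives $2.67<\lambda_0<2.68$. Put $q_0=q(\lambda_0)$ and $k=q_0/\lambda_0$. The defining equation gives
\begin{equation}\label{eq:const}
q_0=\frac{2\lambda_0-1}{\lambda_0+2},\qquad k<0.35,\qquad
kq_0+\frac{e^{-2\lambda_0}}2=\frac{1-k}2=\frac1\rho .
\end{equation}
We also use the function
\[
h(\lambda)=\frac{\lambda}{e^\lambda-1}=\frac\lambda{q(\lambda)}-\lambda .
\]
It is convex and decreasing, with $h(0+)=1$ and $h'(0+)=-1/2$.

By concavity, $\Phi(\lambda)=\int\min\{\lambda,\Lambda\}\,d\mu(\Lambda)$ for the finite measure $\mu=-d\Phi'$ on $(0,\infty)$. Then
\[
\theta=\int\Lambda\,d\mu,\qquad J:=\int_0^\infty\Phi e^{-\lambda}d\lambda=\int q\,d\mu .
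\]
Our first candidate for a cover is $(\theta,\nu)$ with $d\nu=\omega\,d\mu$, where
\[
\omega(\Lambda)=\frac{\big(1-k\Lambda/q(\Lambda)\big)^+}{1-k}.
\]

\smallskip\noindent\textbf{Step 1: the candidate costs at most $\rho J$.} Let $\xi(\lambda)=k$ for $\lambda<\lambda_0$, and $\xi(\lambda)=e^{-\lambda}$ otherwise. Since $k>e^{-\lambda_0}$, the function $\xi$ is non-increasing and tends to $0$. It is thus a non-negative mixture of indicators of intervals $(0,u)$. From $\Phi\ge\theta q$ and~\eqref{eq:const} we get
\[
\int_0^\infty\xi\Phi'\,d\lambda\ \ge\ \theta\int_0^\infty\xi q'\,d\lambda=\theta/\rho .
\]
By concavity of $q$, $\int_0^\Lambda\xi=\min\{k\Lambda,q(\Lambda)\}$. So the left side equals $\int\min\{k\Lambda,q(\Lambda)\}\,d\mu$. Therefore
\[
\rho J-\theta\ \ge\ \rho\int\big(q(\Lambda)-k\Lambda\big)^+d\mu=2\int q\,\omega\,d\mu .
\]

\smallskip\noindent\textbf{Step 2: the candidate covers $\ell$ on $(0,1.9]$.} The convex function $h(\lambda)+k\lambda$ tends to $1$ at $0$. At $1.9$ it is below $0.335+0.665=1$, because $e^{1.9}>6.68$. Hence it is at most $1$ on $(0,1.9]$, which rearranges to $h\le\omega$ on that interval. Also, $\omega$ is $1$-Lipschitz, because $(\Lambda/q(\Lambda))'=1+h'(\Lambda)\in[0,1]$ and $k<1-k$.

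From $\ell\le\Phi/q$ we have
\[
\ell(\lambda)-\theta\le\int\Big(\frac{\min\{\lambda,\Lambda\}}{q(\lambda)}-\Lambda\Big)d\mu(\Lambda).
\]
Let $\lambda\le1.9$. If $\Lambda\le\lambda$, the integrand is
\[
(\Lambda/\lambda)\,h(\lambda)\le(\Lambda/\lambda)\,h(\Lambda)\le(\Lambda/\lambda)\,\omega(\Lambda).
\]
If $\Lambda>\lambda$, it is
\[
h(\lambda)-(\Lambda-\lambda)\le\omega(\lambda)-(\Lambda-\lambda)\le\omega(\Lambda).
\]
In both cases it is at most $\omega(\Lambda)\min\{1,\Lambda/\lambda\}$, as required.

\smallskip\noindent\textbf{Step 3: if the candidate fails, another cover costs at most $3J$.} Put
\[
A(\lambda)=\lambda(\ell(\lambda)-\theta),\qquad B(\lambda)=\int\min\{\lambda,\Lambda\}\,\omega(\Lambda)\,d\mu(\Lambda).
\]
If $A\le B$ everywhere, the candidate is a cover and we are done. Otherwise $A(\lambda)>B(\lambda)$ for some $\lambda>1.9$. As $B$ is non-negative and non-decreasing, Step~2 shows that this value of $A$ is positive and exceeds all values of $A$ on $(0,1.9]$. Moreover $A$ is continuous, and $\ell\le\theta/q$ gives $A\le\theta h$, which tends to $0$. So $A$ attains a positive maximum $A_1$ at some $\lambda_1>1.9$, and $A_1\le\theta h(\lambda_1)$.

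Choose $\delta>0$ with $A_1/\delta\ge\sup\ell$, and let $\nu$ be a point mass of weight $A_1/\delta$ at $\delta$. Since $\ell(\lambda)\le\theta+\min\{A_1/\delta,A_1/\lambda\}$, the pair $(\theta,\nu)$ is a cover. Its cost is at most $\theta+2A_1$.

Write $q_1=q(\lambda_1)$. We have $\Phi\ge\theta q$ everywhere. On $(0,\lambda_1]$ we have $\Phi\ge q\,\ell(\lambda_1)=(\theta+A_1/\lambda_1)q$. Thus $J\ge\theta/2+A_1q_1^2/(2\lambda_1)$, and
\[
2(3J-\theta-2A_1)\ge\theta-A_1\Big(4-\frac{3q_1^2}{\lambda_1}\Big)
\ge\theta\Big[1-e^{-\lambda_1}\Big(\frac{4\lambda_1}{q_1}-3q_1\Big)\Big].
\]
Since $e^{-1.9}<0.15$, we have $q_1>0.85$. The subtracted term is therefore at most $e^{-\lambda_1}(4.71\lambda_1-2.55)$. This expression decreases on $[1.9,\infty)$ and is below $0.15\cdot6.4<1$ at $1.9$. Hence $\theta+2A_1\le3J\le\rho J$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
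\begin{proof}
First let $\gamma=0$. The derivative of $l(1-F(l)^n)$ is $-nf(l)\psi_n(l)$, and $\ell'=-F(\ell)/(nf(\ell))$. Hence
\begin{equation}\label{eq:deriv}
(q\ell)'(\lambda)=\psi_n(\ell(\lambda))\,e^{-\lambda/n}.
\end{equation}
Let $\lambda^*\in(0,\infty]$ satisfy $\ell(\lambda^*)=r^*$, and put $\Phi(\lambda)=(q\ell)(\min\{\lambda,\lambda^*\})$. Then $\Phi'=\psi_n(\ell)^+e^{-\lambda/n}$. By regularity, this is non-negative, non-increasing and at most $\bar l$.

Put $\theta=\Phi(\infty)\le r^*$. Before $\lambda^*$ we have $\Phi=q\ell$ and $\ell\ge r^*\ge\theta$. After $\lambda^*$ we have $\Phi=\theta\ge q\ell$, by~\eqref{eq:deriv}. So Lemma~\ref{lem:analytic} applies. Moreover,
\begin{equation}\label{eq:mp}
\MP=\int_0^\infty\Phi'e^{-(1-1/n)\lambda}d\lambda\ \ge\ \int_0^\infty\Phi'e^{-\lambda}d\lambda=\int_0^\infty\Phi e^{-\lambda}d\lambda=J .
\end{equation}
Lemmas~\ref{lem:cover} and~\ref{lem:analytic} now give $R\le\rho J/4\le\rho\,\MP/4$.

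Next suppose that $G=F^n$ is Myerson-regular, meaning that $\phi_G(z)=z-(1-G(z))/G'(z)$ is non-decreasing. Since $\psi_n=F^{n-1}\phi_G$, the prior is $n$-maximum-payment-regular, and $d\Phi/dq=\phi_G(\ell)^+$. Thus $\Phi$ is concave as a function of $q$, and we can write $\Phi=\int\min\{q,t\}\,d\eta(t)$ for a finite measure $\eta$ on $(0,1]$. Then
\[
\theta=\int t\,d\eta,\qquad J=\int\Big(t-\frac{t^2}2\Big)d\eta,\qquad
\ell-\theta\le\int\big(\min\{1,t/q\}-t\big)\,d\eta .
\]
The last integrand vanishes for $t=1$. For $t=q(\Lambda)<1$, it equals $1-t$ when $\lambda\le\Lambda$. When $\lambda>\Lambda$, it equals $th(\lambda)/\lambda\le th(\Lambda)/\lambda=(1-t)\Lambda/\lambda$. Placing mass $(1-t)\,d\eta(t)$ at $q^{-1}(t)$ therefore gives a cover of cost $\int(3t-2t^2)\,d\eta\le3J$. Hence $R\le3\,\MP/4$.

Finally, let $\gamma\ge0$. Payment rules are functions of costs, so the solvers' incentives do not depend on $\gamma$. The intercept adds $\gamma\,\E[P-\sum_jp_j]\le\gamma$ to the revenue. Both factors exceed $2$, so~\eqref{eq:wta} completes the proof.\qed
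\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\textbf{Revenue from an equal-revenue tail.} Suppose that for each $n$ we have priors indexed by a large parameter $L$ such that, for every $z>1$,
\begin{equation}\label{eq:tail}
S(z)\le1/z\qquad\text{and}\qquad\liminf_{L\to\infty}zS(z)\ge a_n ,
\end{equation}
where $a_n\to a$. Run the tiered competition with $K=n$ and $z_i=n^{4i}$. These parameters are admissible, since $S(z_1/K)\le n^{-3}$. Lemma~\ref{lem:tier} bounds the revenue of every BNE from below by a quantity whose lower limit, as $L\to\infty$, is at least
\[
\frac14\Big(1-\frac1{n^3}\Big)\Big(1-\frac1n\Big)+\frac12\Big(1-\frac1n\Big)^2\Big(\frac{n\,a_n}{n+1}-\frac4{n^4}\Big).
\]
As $n\to\infty$, this tends to $(1+2a)/4$. Suppose also that the priors are $n$-maximum-payment-regular, with $\MP\le M_n$ for all large $L$, where $M_n\to M$. Then $\WTA=\MP/4$. Choosing first $n$ and then $L$ large, we obtain a ratio of at least $(1+2a)/M-\varepsilon$.

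\smallskip\noindent\textbf{The factor $3$.} Let $G(z)=F(z)^n=(1-1/z)/(1-1/L)$ on $[1,L]$. Its virtual value $\phi_G(z)=z^2/L$ is positive and increasing. Condition~\eqref{eq:tail} holds with $a_n=1$, and $\MP\le\E[\phi_G(\lmax)]=1$. This gives the ratio $3$.

\smallskip\noindent\textbf{The prior for the factor $\rho$.} For $L>1$, define
\begin{gather*}
g(\lambda)=\Big(1-\frac1n\Big)\min\big\{e^{-\lambda},\,e^{-\lambda_0+(\lambda_0-\lambda)/n}\big\},\qquad a_n=1-\int_0^\infty g>0,\\
\varphi(\lambda)=a_nLe^{-L\lambda}+g(\lambda),\qquad\Phi(\lambda)=\int_0^\lambda\varphi,\qquad\ell=\Phi/q .
\end{gather*}
We claim that $\ell'<0$ when $L$ is large. We have $\ell'=-e^{-\lambda}D/q^2$, where $D=\Phi-(e^\lambda-1)\varphi$. The function $D$ is continuous, $D(0)=0$, and for $\lambda\ne\lambda_0$,
\[
D'(\lambda)=(e^\lambda-1)\Big[a_nL(L-1)e^{-L\lambda}-\Big(1-\frac1n\Big)g(\lambda)\one\{\lambda<\lambda_0\}\Big].
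\]
On $(0,\lambda_0)$, $g$ is a multiple of $e^{-\lambda/n}$. So $D'$ changes sign there at most once, and only from positive to negative. Beyond $\lambda_0$ it is positive. It thus suffices to check that $D(\lambda_0)>0$. As $L\to\infty$,
\[
D(\lambda_0)\to1-\Big(1-\frac1n\Big)e^{-\lambda_0}-\Big(1-\frac1n\Big)(1-e^{-\lambda_0})=\frac1n ,
\]
which proves the claim.

So $\ell$ is continuously differentiable and decreases from $\bar l:=\varphi(0)$ to $1$. The equation $F(\ell(\lambda))=e^{-\lambda/n}$ defines a prior with a positive continuous density on $(1,\bar l)$. By~\eqref{eq:deriv}, $\psi_n(\ell(\lambda))=\varphi(\lambda)e^{\lambda/n}$. This is positive and decreasing in $\lambda$, so $F$ is $n$-maximum-payment-regular, with $r^*=1$.

At $z=\ell(\lambda)$ we have $zS(z)=\Phi(\lambda)\le1$. Next, fix $z>1$ and any $\lambda>0$ with $q(\lambda)<a_n/z$. For large $L$,
\[
\ell(\lambda)\ge a_n(1-e^{-L\lambda})/q(\lambda)>z ,
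\]
and hence $S(z)\ge q(\lambda)$. This proves~\eqref{eq:tail}.

\smallskip\noindent\textbf{The limiting ratio.} By~\eqref{eq:mp}, $\MP\le M_n:=a_n+\int_0^\infty g\,e^{-(1-1/n)\lambda}d\lambda$. Dominated convergence gives
\[
a=1-(1+\lambda_0)e^{-\lambda_0},\qquad M=a+e^{-\lambda_0}q_0+\tfrac12e^{-2\lambda_0}.
\]
Substituting $e^{-\lambda_0}=(3-\lambda_0)/(\lambda_0+2)$, we find
\[
1+2a=\lambda_0q_0,\qquad M=\frac{q_0(\lambda_0^2+1)}{2(\lambda_0+2)} .
\]
Therefore $(1+2a)/M=\rho$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}
\begin{proof}
\textbf{Part (i).} Let $t_0$ satisfy $S(t_0)=1/2$, and put $\Pi=\sup_{z\ge t_0}z^\alpha S(z)$. Then $t_0^\alpha\le2\Pi$. Consider the winner-takes-all competition with $V=1/2$ and $r\ge t_0$. By~\eqref{eq:cr}, every ability above $r$ chooses a cost of at least $rF(r)^{n-1}/2\ge r/4$. The revenue is at least $\frac12(r/4)^\alpha S(r)$, so $\WTA\ge\Pi/8$.

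Now take any BNE of any payment rule, with $x_j,W_j,\tau_j$ as in Appendix~\ref{app:cover}. By~\eqref{eq:split},
\[
R\le\sum_j\E\big[c_j^\alpha\,W_j\,\one\{x_j\le1\}\big].
\]
Let $I=\lceil\log_2\bar l\,\rceil$ and $t_i=2^it_0$. For $0\le i<I$, let $\Delta_{ij}$ be the measure of $\{y\le1:t_i<\tau_j(y)\le t_{i+1}\}$. Since $\sum_i\Delta_{ij}\le1$, concavity gives $\sum_i\Delta_{ij}^\alpha\le I^{1-\alpha}$. If $x_j(l)\le1$, then~\eqref{eq:layer} gives $c_j(l)\le t_0+2\sum_it_i\Delta_{ij}\one\{l>t_i\}$. By subadditivity,
\[
c_j(l)^\alpha\le t_0^\alpha+2\sum_it_i^\alpha\Delta_{ij}^\alpha\one\{l>t_i\}.
\]
For $z\ge t_0$ we have $S(z)\ge n(1-F(z))F(z)^{n-1}\ge n(1-F(z))/2$. Hence $t_i^\alpha\Pr[l_j>t_i]\le2\Pi/n$. Using $\sum_j\E[W_j]=1$ and $W_j\le1$, we conclude that
\[
R\le2\Pi+4\Pi I^{1-\alpha}\le48\,I^{1-\alpha}\,\WTA .
\]

\smallskip\noindent\textbf{Part (ii).} Define the prior by $S(z)=(z^{-\alpha}-\bar l^{-\alpha})/(1-\bar l^{-\alpha})$ on $[1,\bar l]$. Then $z^{-\alpha}-\bar l^{-\alpha}\le S(z)\le z^{-\alpha}$, and
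\[
\psi_n(z)=F(z)^{n-1}\,\frac z\alpha\Big((z/\bar l)^\alpha-(1-\alpha)\Big).
\]
So $F$ is $n$-maximum-payment-regular.

For $l\ge r$, equation~\eqref{eq:cr} and $1-F^{n-1}\le S$ give
\[
c_r(l)\le r+\int_r^l\big(1-F(z)^{n-1}\big)dz\le r+\frac{l^{1-\alpha}}{1-\alpha}.
\]
Also $\E[\lmax^{\alpha(1-\alpha)}]\le1+\int_1^\infty u^{-1/(1-\alpha)}du=1/\alpha$, and $r^\alpha S(r)\le1$. Therefore
\begin{equation}\label{eq:wtaconc}
\WTA\le\sup_r\E[c_r(\lmax)^\alpha]\le1+\frac1{\alpha(1-\alpha)^\alpha}.
\end{equation}

Let $Z=4\cdot8^{1/\alpha}$, and let $K$ be the largest integer with $K^{1+3/\alpha}Z^K\le\bar l$. For large $\bar l$ we have $K\ge2$ and $K=\Theta(\log\bar l)$, with constants depending only on $\alpha$. Put $z_i=K^{1+3/\alpha}Z^{i-1}$. These parameters are admissible, since $Z\ge8$ and $S(z_1/K)\le K^{-3}$.

For $i\le K$ we have $(\bar l/(2z_i))^\alpha\ge(Z/2)^\alpha\ge2$, so $S(2z_i)\ge z_i^{-\alpha}/4$. On the other hand, $S(z_{i+1}/4)\le z_i^{-\alpha}/8$. By Lemma~\ref{lem:tier}, every BNE satisfies
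\[
R\ge\frac12\sum_{i=1}^K\Big(1-\frac iK\Big)\Big(\frac{z_i}K\Big)^\alpha\frac{z_i^{-\alpha}}8
=\frac{K-1}{32K^\alpha}\ge\frac{K^{1-\alpha}}{64}.
\]
Comparing this with~\eqref{eq:wtaconc} completes the proof.\qed
\end{proof}

\section{Related Work}\label{app:related}

\noindent\textbf{Timed Commitment Auctions.}
The closest work is~\cite{source}, from which we take the model, the objective and the benchmark. It builds on the protocols Riggs~\cite{riggs} and Cicada~\cite{cicada}. Its optimality theorem concerns rank-based, payment-proportional rules, and it gives no bound relative to other rules. Its impossibility theorem for two-sided dominant strategies requires ex-post individual rationality for all parties. We do not impose that requirement on hiring mechanisms, so they can earn positive revenue.

\smallskip
\noindent\textbf{Contest Design.}
Chawla, Hartline and Sivan~\cite{chs} introduced $\psi_n$ and found the optimal symmetric contest for a fixed prize. They also showed that contests approximate conventional procurement within a factor $2$ for Myerson-regular priors and $4$ in general. Their objective is the best output alone. Rewards that depend on output are studied by Cohen, Kaplan and Sela~\cite{cks}, and Luo et al.~\cite{luo} let such rewards depend on identity too. P\'erez-Castrillo and Wettstein~\cite{pcw} show that discriminating among identical contestants can be profitable. The two ingredients of the tiered competition thus have precedents. Our contribution is the exact worst-case value of all such changes when retained money is multiplied by speed.

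\smallskip
\noindent\textbf{Simple versus Optimal Mechanisms.}
Our question follows the approach of Hartline and Roughgarden~\cite{hr}. Equal-revenue tails, the decomposition of a menu into thresholds, and the reduction to extreme concave revenue curves are standard tools there and in work on anonymous pricing~\cite{ahnpy}. In those problems revenue is linear in the allocation. Here it is quadratic in the reward, which is what estimates~\eqref{eq:first} and~\eqref{eq:second} address.

\smallskip
\noindent\textbf{Markets for Computation.}
OpenSquare~\cite{opensquare} outsources repeated squaring through a smart contract. Gong et al.~\cite{v3} compare revelation and non-revelation mechanisms for verifiable computation, and Garimidi et al.~\cite{gnr} study procurement that spreads work among several providers. Bahrani, Neuder and Weinberg~\cite{bnw} find that a designated worker with a backup committee is often optimal against liveness attacks. Our competition also designates a worker, but its purpose is to avoid duplicated slow work while rare, very able solvers compete on speed.

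\end{document}
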